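# Anomalous scaling of Metropolis–Hastings chains with rough target densities, without stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vogrinc and Kendall found the limiting acceptance probability of *stationary* Random walk Metropolis (RWM) on product targets whose potential is perturbed by a fractional Brownian path of Hurst exponent $H$. The proposal variance scales as $n^{-1/H}$ in dimension $n$. We remove the stationarity assumption. From a Gaussian start, the same limit holds after any polynomially bounded number of steps that tends to infinity, however slowly. From a deterministic start it holds after a number of accepted moves that is negligible on the diffusive scale. In both cases a typical coordinate converges to the Langevin diffusion, running at its equilibrium speed throughout the transient phase. We prove the same results for the Metropolis adjusted Langevin algorithm (MALA) on potentials of smoothness $1+H$, with variance $n^{-1/(1+H)}$, and show that they fail at smoothness $2+H$.

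## 1 Introduction

Much of the practical advice on tuning Markov chain Monte Carlo comes from limit theorems for product targets in high dimension $n$. For smooth targets, Roberts, Gelman and Gilks (1997) and Roberts and Rosenthal (1998) obtained proposal variances $n^{-1}$ for RWM and $n^{-1/3}$ for MALA, with acceptance rates $0.234$ and $0.574$. Durmus et al. (2017) and Zanella, Bédard and Kendall (2017) weakened the smoothness needed for RWM. Dobson, Sanz-Serna and Zygalakis (2026) give a unified treatment of many proposals.

Irregular targets obey other rules. This was shown for discontinuous densities by Neal, Roberts and Yuen (2012), and for MALA on the Laplace density by Crucinio et al. (2023). The closest work to ours is that of Vogrinc and Kendall (2021), cited below as VK. They use fractional Brownian motion (fBM) to build potentials of smoothness $\beta\in(0,1)$ for RWM and $\beta\in(2,3)$ for MALA. They prove that the variance $n^{-1/\beta}$ gives a non-trivial limit for the acceptance probability.

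These results assume that the chain starts from the target. For smooth targets that assumption matters. Out of equilibrium the acceptance rate of RWM drifts over the whole diffusive time scale, the limit is a McKean–Vlasov diffusion, and MALA needs a different step size (Christensen, Roberts and Rosenthal, 2005; Jourdain, Lelièvre and Miasojedow, 2014, 2015; Kuntz, Ottobre and Stuart, 2018). VK observed numerically that their rough RWM chain seems to follow the stationary theory even after a Normal initialisation. They left this unexplained (their Section 8.2(e)). They also left open the diffusion limit (Section 8.2(a)) and the behaviour of MALA for $1<\beta<2$ (Section 8.1).

We address all three questions. On sufficiently rough targets the acceptance probability equilibrates long before the coordinates do, so the stationary theory also governs the transient phase.

The main difficulty is that the conditional mean of the log acceptance ratio does not concentrate. It fluctuates at order one and remembers earlier moves with polynomially decaying weights. We show that antisymmetry of the log ratio bounds the sum of these weights by one, and that conditioning on acceptance supplies a strict contraction. For the RWM diffusion limit there is a second difficulty: the limiting drift is not a function. We handle it with an exactly antisymmetric corrector, whose mean is controlled by entropy production.

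Several tools are borrowed. Studying accepted moves separately from holding times follows Neal, Roberts and Yuen (2012). The coupling is of the kind used for chains with infinite memory (Doukhan and Wintenberger, 2008). The use of entropy production goes back to Guo, Papanicolaou and Varadhan (1988), and the forward–backward decomposition to Lyons and Zheng (1988).

Section 2 states the results. Sections 3 and 4 study the accepted moves and their memory. Sections 5, 6 and 7 prove the three theorems, and Section 8 discusses them. A one-dimensional calculation is placed in the Appendix.

## 2 Main results of the paper

Fix $H\in(0,1)$ and $\ell,\tau>0$. Let $B$ be a two-sided fBM with $B(0)=0$ and $\mathbb E_B(B(x)-B(y))^2=|x-y|^{2H}$. The target is $\Pi=\pi^{\otimes n}$ with $\pi\propto e^V$. Coordinates are proposed independently from a kernel $Q$. We set $\sigma=\ell n^{-1/(2\beta)}$ and consider two models.

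* **RWM:** $\beta=H$, $\ V(x)=-\frac{x^2}2+B(x)$, $\ Q(x,\cdot)=N(x,\sigma^2)$.
* **MALA:** $\beta=1+H$, $\ V(x)=-\frac{x^2}2+\int_0^xB$, $\ Q(x,\cdot)=N(x+\frac{\sigma^2}2V'(x),\sigma^2)$.

The first is the RWM model of VK. Write $X_k$ for the Metropolis–Hastings chain, $Y_k$ for its proposal at time $k$, and $\alpha(X_k,Y_k)$ for the acceptance probability. With $Z$ standard Normal and $\Phi$ its distribution function, put
$$
s^2=\ell^{2\beta}\,\mathbb E|Z|^{2\beta}\times\begin{cases}1&\text{for RWM},\\ \frac{1-H}{4(1+H)}&\text{for MALA},\end{cases}\qquad \bar a=2\Phi(-s/2).
$$

Let $x^{(n)}\in[-\log n,\log n]^n$ be arbitrary. We allow two kinds of start.

* **(G)** $X_0\sim N(x^{(n)},\tau^2I_n)$.
* **(P)** The algorithm is run from the point $x^{(n)}$ until it has accepted $J=\lceil n^{1/\beta}/\log n\rceil$ proposals, and $X_0$ is the state then reached.

All probabilities concerning the chain are conditional on $B$.

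**Theorem 1 (Anomalous scaling without stationarity).** *For almost every $B$ the following holds in both models, for every start (G) or (P) and every polynomially bounded sequence $k_n\to\infty$.*

1. *$\alpha(X_{k_n},Y_{k_n})\xrightarrow{w}(1\wedge\exp)\big(N(-\tfrac12s^2,s^2)\big)$.*
2. *The empirical distribution of $\alpha(X_k,Y_k)$, $0\le k<k_n$, converges in probability to the same law. The fraction of these proposals that are accepted converges in probability to $\bar a$.*

Since $x^{(n)}$ is arbitrary, the convergence is uniform over the box, and $x^{(n)}$ may also be random.

Let $U$ be the Langevin diffusion with generator $F\mapsto(\pi F')'/(2\pi)$. Precisely, with $p(x)=\int_0^x\pi(u)^{-1}du$, the process $p(U)$ is a continuous local martingale with quadratic variation $\int_0^t\pi(U_u)^{-2}du$. It exists, does not explode and is unique in law, because $\pi$ is continuous and positive and $p$ maps onto $\mathbb R$ (Karatzas and Shreve, 1991, Section 5.5). In the MALA model it is Brownian motion with drift $V'/2$.

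**Theorem 2 (Diffusion limit in the transient phase).** *For almost every $B$ the following holds in both models. Suppose that $x^{(n)}$ is exchangeable and $x^{(n)}_1\xrightarrow{w}\mu_0$. Then, in the Skorokhod topology,*
$$
\big(X_{\lfloor n^{1/\beta}t\rfloor,1}\big)_{t\ge0}\ \xrightarrow{w}\ \big(U_{\ell^2\bar a t}\big)_{t\ge0}.
$$
*Here $U_0\sim\mu_0*N(0,\tau^2)$ for (G), and $U_0\sim\mu_0$ for (P).*

A random relabelling makes any $x^{(n)}$ exchangeable, and the theorem then describes a uniformly chosen coordinate. Both theorems also hold for $X_0\sim\Pi$, with $U_0\sim\pi$ (Remark 18). They therefore include the RWM theorem of VK and the RWM diffusion limit that VK anticipated.

The last result shows that the burn-in in (P) cannot be omitted, and that the MALA theorem of VK has no such extension.

**Theorem 3 (Counterexamples).** *For almost every $B$ the following hold.*

1. *In both models there are points of $[-1,1]^n$ at which the mean acceptance probability is at most $\exp(-n^{1/2-o(1)})$.*
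2. *Take the MALA model of VK, in which $\beta=2+H$ and $V''(x)=-1+(1\wedge c^{3/(2H)}|x|^{-3})B(x)$. There are $x_0$ and $\tau_0>0$ such that the chain started from $N(x_0,\tau_0^2)^{\otimes n}$ does not move during any polynomially bounded number of steps, with probability tending to one.*

## 3 Generalities concerning accepted moves

Constants $c,C>0$ may depend on $H,\ell,\tau,B$ and may change from line to line. Throughout, $n$ is large. We write $f\prec g$, or $f=O_\prec(g)$, if $|f|\le n^\varepsilon g$ eventually for every $\varepsilon>0$, uniformly in the other variables. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability at most $\exp(-n^c)$. For random quantities, $f\prec g$ means that each of the inequalities holds w.o.p.

Let $G^t$ denote convolution with $N(0,t\sigma^2)$, and set $G=G^1$ and $K=\lceil n^{1/4}\rceil$. Define
$$\delta_z(x)=\sigma^{-H}\big(B(x+\sigma z)-B(x)\big).$$

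**Lemma 4.** *Almost surely, for $|x|\le2n$, $\sigma\le r\le C$ and all $z,z'$,*
$$B(x+rz)-B(x)\prec r^H(1+|z|),\tag{1}$$
$$|G^K\delta_z(x)|+\big|G^K(\delta_z\delta_{z'})(x)-\mathbb E_B\delta_z\delta_{z'}\big|\le n^{-c}(1+|z|+|z'|)^3.\tag{2}$$

*Proof.* The standard modulus of continuity of fBM gives, for all $x,h$,
$$|B(x+h)-B(x)|\le C|h|^H\log(2+|x|+|h|+|h|^{-1}).$$
This implies (1). It also gives $|(G^KB)'(y)|\le C(\sigma\sqrt K)^{H-1}\log(n+|y|)$, which bounds the first term of (2).

Put $R=1+|z|+|z'|$. The covariance of either of $\delta_z,\delta_{z'}$ at $x$ with either of them at $x+\sigma w$ is at most $CR^{2H}(1\wedge R/|w|)^{2-2H}$ in modulus. By Isserlis' formula,
$$\operatorname{Var}_BG^K(\delta_z\delta_{z'})(x)\le CR^4\,\mathbb E|\sqrt{2K}Z|^{H-1}\le CR^4K^{-(1-H)/2}.$$
All $L^p$ norms are comparable on the second Wiener chaos (Janson, 1997, Chapter 5). Borel–Cantelli therefore gives (2) on a net of any polynomial fineness in $\{|x|\le2n,\ R\le n\}$. The modulus of continuity fills in the net and covers $R>n$. ∎

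Fix such a path from now on. We call $\int\delta_z\,\lambda(dz)$ a *linear statistic* and $q=\iint\delta_z\delta_{z'}\,\lambda(dz,dz')$ a *quadratic statistic*, where the signed measure $\lambda$ depends on neither $n$ nor $B$. Put $\|q\|=\iint(1+|z|+|z'|)^3|\lambda|(dz,dz')$. By self-similarity and stationarity, $\bar q=\mathbb E_Bq(x)$ depends on neither $n$ nor $x$.

The log Metropolis–Hastings ratio $\rho(x,y)$ of one coordinate has a principal part $\rho^0$. For RWM,
$$\rho^0=B(y)-B(x),\qquad \rho=\rho^0-\tfrac12(y^2-x^2).$$
For MALA, with $A=V'$,
$$\rho^0=\int_x^yA-\frac{y-x}2\big(A(x)+A(y)\big),\qquad\rho=\rho^0-\frac{\sigma^2}8\big(A(y)^2-A(x)^2\big).\tag{3}$$
The trapezoidal rule is exact for linear functions, so $A$ may be replaced by $B$ in $\rho^0$. In both models $\rho^0$ is antisymmetric and $\sqrt n\,\rho^0(x,x+\sigma z)$ is a linear statistic. Moreover
$$n\,\mathbb E_B\mathbb E\,\rho^0(x,x+\sigma Z)^2=s^2,$$
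where for MALA we use $\operatorname{Var}_B(\int_0^1B-\frac12B(1))=\frac1{2+2H}-\frac14$.

Let $R_n=n$ for RWM and $R_n=\log^2n$ for MALA, and put
$$\mathcal D=\{x\in[-R_n,R_n]^n:\ |x|^2\le n\log^4n\}.$$
Write $\mathbb E_x$ for expectation over a proposal $Y=x+\sigma(Z_1,\dots,Z_n)$ from $x$. For $x\in\mathcal D$ the $Z_i$ are independent Normal variables with variance one and mean $O_\prec(\sigma)$. If $|f_i(z)|\le a_i(1+z^2)$ with $a_i\le1/8$, Taylor expansion gives
$$\log\mathbb E_x\exp\sum_i\big(f_i(Z_i)-\mathbb E_xf_i\big)\le\tfrac12\operatorname{Var}_x\sum_if_i+C\sum_ia_i^3.\tag{4}$$
By rescaling, the centred sum is $O_\prec((\sum a_i^2)^{1/2})$ for arbitrary $a_i$.

By (1), the functions $f_i(z)=\rho(x_i,x_i+\sigma z)$ admit $a_i$ with $\sum a_i^2\prec1$ and $\max a_i\le n^{-c}$. For $\rho-\rho^0$ we even have $\sum a_i^2\le n^{-c}$. For RWM these bounds use $\sigma^2|x|^2\prec n^{1-1/H}$.

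Set $h=1\wedge\exp$ and
$$\rho_i=\rho(x_i,Y_i),\quad S=\sum_i\rho_i,\quad M(x)=\mathbb E_xS,\quad\zeta=S-M(x),\quad\alpha(x)=\mathbb E_xh(S).$$
The successive distinct states $W_0,W_1,\dots$ of the algorithm form a Markov chain. Its transition has density $\varphi=h(S)/\alpha(x)$ with respect to the proposal, and it is reversible for the measure $\alpha\Pi$. Given this chain, the holding times $T_j$ are independent and geometric, with means $1/\alpha(W_j)$.

**Lemma 5.** *For $x\in\mathcal D$,*
$$\mathbb E_x\varphi^2\le Ce^{4\operatorname{Var}_xS}\le\exp(n^{o(1)}),\qquad\alpha(x)^{-1}\le\exp\big(|M(x)|+\sqrt{\operatorname{Var}_xS}\big).$$
*In particular, an event holding w.o.p. for a proposal from $x$ holds w.o.p. for an accepted move from $x$.*

*Proof.* The function $\log h$ is 1-Lipschitz and vanishes at zero. Jensen's inequality gives $\varphi\le\exp(|\zeta|+\mathbb E_x|\zeta|)$ and $\alpha(x)\ge\exp(-\mathbb E_x|S|)$. Apply (4), and then Cauchy–Schwarz for the last assertion. ∎

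The bound on $\varphi$ does not involve $M(x)$. It therefore remains useful at states where almost every proposal is rejected.

**Lemma 6.** *Let $W_0\in[-2\log n,2\log n]^n$. With probability tending to one, and w.o.p. for RWM, the chain $W$ stays in $\mathcal D$ for any polynomially bounded number of moves. For RWM with $W_0=x\in\mathbb R^n$, the density $f_j$ of $W_j$ with respect to $\alpha\Pi$ satisfies*
$$\sup f_j\le\exp\big(C(n\log n+|x|^2)\big),\qquad j\ge1.\tag{5}$$

*Proof.* For RWM, $|V(y)|\le C(1+y^2)$. Hence $-\log\Pi(y)$ and $-\log\alpha(y)$ are at most $C(n+|y|^2)$, and
$$\log f_1(y)\le n\log\sigma^{-1}-\frac{|y-x|^2}{2\sigma^2}+C(n+|x|^2+|y|^2).$$
This gives (5) for $j=1$. By reversibility $\sup f_j$ is non-increasing. Confinement follows from $\Pi(\mathcal D^c)\le C^n\exp(-\frac14n\log^4n)$.

For MALA, the marginal density of $Y_i$ under an accepted move, relative to the proposal, lies between $e^{-|\rho_i|}/\mathbb E_xe^{|\rho_i|}$ and $e^{|\rho_i|}/\mathbb E_xe^{-|\rho_i|}$. Suppose $|x_i|\le R_n$, so that $|\rho(x_i,x_i+\sigma z)|\prec\sigma^\beta(1+z^2)$. The accepted increment $\Delta$ of coordinate $i$ then satisfies
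$$\mathbb E\Delta=\tfrac{\sigma^2}2A(x_i)+O_\prec(\sigma^{1+\beta}),\quad\mathbb E\Delta^2=\sigma^2(1+o(1)),\quad\mathbb E|\Delta|^3e^{|\Delta|}\le C\sigma^3.\tag{6}$$
Since $\beta>1$ and $A(x)/x\to-1$ at infinity, we get $\mathbb E\cosh(x_i+\Delta)\le\cosh x_i+C\sigma^2$. By optional stopping, the probability of leaving $\mathcal D$ within $N$ moves is at most $n(n^2+CN)/\cosh(\log^2n)$. ∎

Let $\mathcal F_j$ be generated by the states up to $W_j$ and the holding times before $T_j$.

**Lemma 7.** *Let $f_1,\dots,f_n:\mathbb R\to[-1,1]$ be $\mathcal F_j$-measurable. W.o.p., either one of $W_j,\dots,W_{j+K}$ lies outside $\mathcal D$, or*
$$\Big|\frac1n\sum_i\big(f_i(W_{j+K,i})-G^Kf_i(W_{j,i})\big)\Big|\le n^{-1/9}.$$
*For the start (G), deterministic $f_i$ and $0\le j\le K$, the same holds for the differences $f_i(W_{j,i})-G^{j+\tau^2/\sigma^2}f_i(x^{(n)}_i)$.*

*Proof.* Suppose first that all proposals are accepted. The coordinates are then independent. By Hoeffding's inequality, the average deviates from its mean by $n^{-1/4}$ with probability at most $2e^{-\sqrt n/2}$.

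On the event of confinement, the density of $K$ accepted moves relative to this process has second moment at most $\exp(Kn^{o(1)})$, by Lemma 5. So the concentration holds w.o.p. for $W$.

For RWM, $Q^K=G^K$. For MALA, the relative entropy of $K$ steps of $G$ with respect to $K$ steps of $Q$ is $O_\prec(K\sigma^2)=O_\prec(n^{-1/4})$, and Pinsker's inequality applies. For (G), include the independent initial coordinates in the same argument. ∎

Apply this to a quadratic statistic $q$, set to zero outside $[-2n,2n]$, and use (1) and (2). W.o.p. on the event of confinement,
$$\Big|\frac1n\sum_iq(W_{j,i})-\bar q\Big|\le\|q\|\,n^{-c}\qquad(j\ge K;\ \text{all }j\ge0\text{ for (G)}).\tag{7}$$

## 4 Memory of the log acceptance ratio

We have $M(x)=\sum_im(x_i)$ with $m(x)=\int\rho(x,y)Q(x,dy)$. Each summand has size about $n^{-1/2}$, so a law of large numbers does not determine $M$. We instead trace $M$ backwards in time, using functions $u_l$ that approximate $Q^lm$.

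Put $\eta=(1-H)/2$, $m^0(x)=\mathbb E\rho^0(x,x+\sigma Z)$ and $u_l^0=G^lm^0$. Write $f\approx g$ if $|f-g|\le Cn^{-c}(1+l+|z|)^C$ for $l\le n^{1/4}$ and $|x|\le R_n$. The following is proved in the Appendix.

**Proposition 8.** *There are functions $u_0,\dots,u_J$ with the following properties, where $e_l=Qu_l-u_{l+1}$, $|x|\le R_n$ and $z\in\mathbb R$.*

*(a) $|u_0(x)-m(x)|+|u_J(x)|\prec n^{-1-\eta}$.*

*(b) $u_l(x+\sigma z)-u_l(x)\prec n^{-1/2}(1+l)^{-1-\eta}(1+|z|)$ and $e_l(x)\prec n^{-1}(1+l)^{-1-\eta}$.*

*(c) $\sqrt n\,u_l(x+\sigma z)\approx\sqrt n\,u^0_l(x+\sigma z)$, and $ne_l\approx q_l$ for a quadratic statistic with $\|q_l\|\le C(1+l)^C$.*

*(d) Let $X\sim N(x,\tau^2)$ with $|x|\le\log n$. Then $n\mathbb Eu_l(X)\prec(1+l)^{-\eta}$ and $n\mathbb Eu_l(X)^2\prec(1+l)^{-1-2\eta}$. Each of these two quantities is $\approx$ a number depending on $l$ but not on $n$ or $x$.*

For a move from $x$ to $Y$ define
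$$\xi_l=\sum_i\big(u_l(Y_i)-Qu_l(x_i)\big).$$
Consider the covariance matrix, over $Z$, of
$$\sqrt n\,\big(\rho^0(x,x+\sigma Z),\ u_0^0(x+\sigma Z),\ u_1^0(x+\sigma Z),\dots\big).$$
Its entries are quadratic statistics whose norms grow polynomially in the indices. Let $\Gamma$ be its $\mathbb E_B$-expectation, indexed by $*,0,1,\dots$, and put $v=\Gamma_{**}$.

Let $L=\lceil n^\kappa\rceil$ for a small fixed $\kappa>0$. Let $\mathcal G$ be the set of $x\in\mathcal D$ such that

* the covariance matrix of $(\zeta,\xi_0,\dots,\xi_{L-1})$ under $\mathbb E_x$ is entrywise within $L^{-9}$ of $\Gamma$;
* $|\sum_ie_l(x_i)-\bar q_l|\le L^{-9}$ for all $l<L$.

**Lemma 9.** *For $\kappa$ small enough, $W_j\in\mathcal G$ w.o.p. on the event of confinement, for $j$ as in (7). Moreover, with $\gamma=\eta/2$ and $X$ as in Proposition 8(d),*
$$\Gamma_{ll}^{1/2}+|\bar q_l|\le C(1+l)^{-1-\gamma}\qquad(l\ge0),\tag{8}$$
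$$n|\mathbb Eu_l(X)|\le C(1+l)^{-\gamma},\qquad n\mathbb Eu_l(X)^2\le C(1+l)^{-1-2\gamma}\qquad(l\le J).\tag{9}$$

*Proof.* Replace $\rho$ by $\rho^0$, $u_l$ by $u^0_l$, $ne_l$ by $q_l$, and the means of the $Z_i$ by zero. This changes each quantity defining $\mathcal G$ by at most $CL^Cn^{-c}$. Now apply (7), choosing $\kappa$ so that all errors of the form $CL^Cn^{-c}$ are below $L^{-10}$.

In particular $\mathcal G$ is non-empty. By Proposition 8(b), $\Gamma_{ll}^{1/2}+|\bar q_l|\prec(1+l)^{-1-\eta}$ at $l=L-1$. For given $l$ the left side does not depend on $n$, and $L-1$ runs through all large integers. This proves (8).

The same argument bounds the $n$-independent numbers in Proposition 8(d), which gives (9) for $l<L$. For $l\ge L$, the factor $n^{o(1)}$ is absorbed by the loss in the exponent. ∎

The next inequality is the reason that the chain forgets its start.

**Lemma 10.** *We have $v>0$ and $\sum_{l\ge0}|\Gamma_{*l}|\le v$.*

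*Proof.* For jointly stationary random functions of $x$, put $\langle f,g\rangle=n\mathbb E_Bf(0)g(0)$. The operators $G^t$ form a symmetric semigroup for this product, so $b_l=\langle m^0,G^lm^0\rangle\ge0$. By stationarity and antisymmetry,
$$n\mathbb E_B\mathbb E\big[\rho^0(0,\sigma Z)g(\sigma Z)\big]=-n\mathbb E_B\mathbb E\big[\rho^0(0,\sigma Z)g(0)\big]=-\langle m^0,g\rangle.$$
Hence $\Gamma_{*l}=-b_l-b_{l+1}$, while $v=s^2-b_0$. For $g=\sum_{l<N}G^lm^0$,
$$0\le n\mathbb E_B\mathbb E\big(\rho^0(0,\sigma Z)+g(\sigma Z)-g(0)\big)^2=s^2-4\langle m^0,g\rangle+2\langle g,m^0-G^Nm^0\rangle\le s^2-2\sum_{l<N}b_l.$$
Therefore $\sum_l|\Gamma_{*l}|=2\sum_lb_l-b_0\le v$, and $v\ge s^2/2$. ∎

## 5 Local equilibrium in a random environment

### 5.1 A Gaussian recursion

For $M\in\mathbb R$ put $a(M)=\mathbb Eh(M+\sqrt vZ)$. Let $\mathsf P_M$ be the law of $(\zeta,\xi_0,\xi_1,\dots)$ with density $h(M+\zeta)/a(M)$ relative to $N(0,\Gamma)$.

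By Lyapunov's theorem, for a proposal from $x\in\mathcal G$, any fixed number of these variables converge in law to the corresponding marginal of $N(0,\Gamma)$. As $h$ is bounded, continuous and positive, the following holds uniformly over $x\in\mathcal G$ with $M(x)$ bounded:
$$\alpha(x)=a(M(x))+o(1),\ \text{ and under an accepted move these marginals approach those of }\mathsf P_{M(x)}.\tag{10}$$

Given inputs $y=(y_0,\dots,y_r)$, define
$$\hat M_t=y_t+\sum_{l<t}\hat\xi_{t-1-l,l},\qquad0\le t\le r,$$
where $(\hat\zeta_t,\hat\xi_{t,0},\hat\xi_{t,1},\dots)$ has law $\mathsf P_{\hat M_t}$ given the past. Let $\nu_r^y$ be the law of $\hat M_r$. Write $\nu_r$ when every input equals $c_*=\sum_l\bar q_l$.

**Lemma 11.** *There is a summable sequence $w_t\ge0$ such that, in Wasserstein distance,*
$$\mathcal W_1(\nu_r^y,\nu_r^{y'})\le\sum_{t\le r}w_{r-t}|y_t-y'_t|.$$
*The laws $\nu_r$ converge in $\mathcal W_1$ to a law $\nu$ with all exponential moments finite.*

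*Proof.* Since $h$ is log-concave, the law of $\zeta$ under $\mathsf P_M$ decreases stochastically in $M$. The laws of $M+\zeta$ form an exponential family with parameter $M/v$, so
$$\frac d{dM}\mathsf E_M\zeta=\frac{\operatorname{Var}_M\zeta}v-1.$$
The density $h(M+\zeta)/a(M)$ lies between $ce^{-|\zeta|}$ and $Ce^{|\zeta|}$, uniformly in $M$. The variance is therefore bounded below, and the derivative lies in $[-\theta,0]$ for some $\theta<1$. The monotone coupling thus has $\mathbb E|\zeta-\zeta'|\le\theta|M-M'|$.

The residuals $\xi_l-\Gamma_{*l}\zeta/v$ are independent of $\zeta$, and their law does not depend on $M$. Couple two recursions monotonically, with common residuals. Then $d_t=\mathbb E|\hat M_t-\hat M_t'|$ satisfies
$$d_t\le|y_t-y_t'|+\theta\sum_{l<t}\frac{|\Gamma_{*l}|}v\,d_{t-1-l}.$$
By Lemma 10 the convolution kernel has mass at most $\theta$. Iterating gives the first claim, with $\sum w_t\le(1-\theta)^{-1}$.

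By (8), $\mathsf E_M\exp(p(1+l)^{1+\gamma}|\xi_l|)\le C_p$ for all $M,l,p$. Convexity then bounds the exponential moments of $\nu_r$ uniformly in $r$. For $r'>r$, conditioning on the first $r'-r$ steps expresses $\nu_{r'}$ as a mixture of laws $\nu_r^y$ with $\mathbb E|y_t-c_*|\le C(1+t)^{-\gamma}$. Hence
$$\mathcal W_1(\nu_r,\nu_{r'})\le C\varepsilon_r,\qquad\varepsilon_r=\sum_{t\le r}w_{r-t}(1+t)^{-\gamma}\longrightarrow0.\qquad∎$$

### 5.2 Return to the chain

Number the moves so that $W_0=X_0$. For the start (P) this means $W_{-J}=x^{(n)}$. Write $k=k_n$, $M_j=M(W_j)$ and $L'=L\wedge\lceil k^{1/4}\rceil$.

Let $\xi_{j,l}$ be the value of $\xi_l$ at the move $W_j\to W_{j+1}$, and put $\bar\xi_{j,l}=\xi_{j,l}\mathbf 1\{W_j\in\mathcal G\}$. For (G), set $\bar\xi_{j,l}=0$ when $j<0$. By Lemmas 6 and 9, with probability tending to one the chain stays in $\mathcal D$ up to move $3k$, and all its states with $-L\le j\le3k$ lie in $\mathcal G$. Define
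$$\bar M_j=c_*+\sum_{l<L'}\bar\xi_{j-1-l,l}.$$

On $\mathcal G$ we have $\mathbb E_x\varphi^2\le C$. So (4), (8), Proposition 8(b) and Cauchy–Schwarz give, for every fixed $p$,
$$\mathbb E\big[\exp\big(p(1+l)^{1+\gamma}|\bar\xi_{j,l}|\big)\,\big|\,\mathcal F_j\big]\le C_p\qquad(l<L).\tag{11}$$
By convexity, $\mathbb Ee^{p|\bar M_j|}\le C_p$. This holds for deterministic $j\ge0$, and also for $j=\vartheta+t$ with $\vartheta$ a stopping time and $t\ge L'$.

**Lemma 12.** *The variables $\max_{0\le j\le3k}|M_j-\bar M_j|$ are tight, and $\max_{L'\le j\le3k}|M_j-\bar M_j|\to0$ in probability.*

*Proof.* Put $d=J$ for (P) and $d=j\wedge J$ for (G). Telescoping gives
$$\sum_iu_0(W_{j,i})=\sum_iu_d(W_{j-d,i})+\sum_{l<d}\Big(\xi_{j-1-l,l}+\sum_ie_l(W_{j-1-l,i})\Big).$$
By Proposition 8(a) the left side is $M_j+o(1)$. The first term on the right is $o(1)$ if $d=J$. Otherwise it is $\sum_iu_j(W_{0,i})$, a sum of independent variables. By (9), the maximum of its modulus over $j_0\le j\le J$ has $L^2$ norm at most $C(1+j_0)^{-\gamma}$.

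By Proposition 8(b), (4) and Lemma 5, the terms with $l\ge L$ contribute $O_\prec(L^{-\eta})$, simultaneously for all $j\le3k$. The remaining terms involving $e_l$ sum to $c_*+O((1+d\wedge L)^{-\gamma})$.

Finally, by (11),
$$\Big\|\max_{j\le3k}\sum_{L'\le l<L}|\bar\xi_{j-1-l,l}|\Big\|_p\le C_pk^{1/p}(L')^{-\gamma}.$$
Either this sum is empty or $L'\ge k^{1/4}$. In the second case the bound tends to zero for large $p$. ∎

**Proposition 13.** *With probability tending to one, $\max_{0\le j\le3k}T_j\le k^{1/20}$. Let $0\le\vartheta\le k$ be a stopping time, let $N$ be deterministic with $ck^{1/3}\le N\le k$, and let $g$ be bounded and Lipschitz. Then, in probability,*
$$\frac1N\sum_{j=\vartheta}^{\vartheta+N-1}g(M_j)\to\nu(g),\qquad\frac1N\sum_{j=\vartheta}^{\vartheta+N-1}T_j\,g(M_j)\to\nu(g/a).$$

*Proof.* For a constant $C_0$ put $T'_j=T_j\mathbf 1\{W_j\in\mathcal G,\ |M_j-\bar M_j|\le C_0\}$. By Lemma 5 and (11), these variables have bounded moments of all orders. Lemma 12 and a union bound give the first claim. Since $L'k^{1/20}=o(N)$, we may discard the first $L'$ terms of both sums.

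Fix $r$, and let $j=\vartheta+t_0$ with $L'\le t_0\le k$. For $0\le t\le r$,
$$\bar M_{j+t}=y_t+\sum_{l<t}\bar\xi_{j+t-1-l,l},\qquad y_t=c_*+\sum_{t\le l<L'}\bar\xi_{j+t-1-l,l}.$$
The inputs $y_t$ are $\mathcal F_j$-measurable, and $\mathbb E|y_t-c_*|\le C(1+t)^{-\gamma}$ by (11).

Apply (10) to the $r$ moves after $W_j$, working backwards from the last. Lemma 12 and tightness of the $\bar M_{j+t}$ allow us to replace $M$ by $\bar M$ at each move. This shows that $\mathbb E[g(\bar M_{j+r})|\mathcal F_j]-\nu_r^y(g)\to0$ in probability, uniformly in $t_0$. Lemma 11 now gives
$$\mathbb E\big|\mathbb E[g(\bar M_{j+r})|\mathcal F_j]-\nu(g)\big|\le C\varepsilon_r+o(1).$$
The differences $g(\bar M_{j+r})-\mathbb E[g(\bar M_{j+r})|\mathcal F_j]$ are bounded, and uncorrelated at lags of at least $r$. Letting $n\to\infty$ and then $r\to\infty$ proves the first limit.

For the second, the martingale differences $(T'_j-\mathbb E[T'_j|\mathcal F_j])g(M_j)$ are bounded in $L^2$, so their average vanishes. The variables $\mathbb E[T'_j|\mathcal F_j]$ are also bounded in $L^2$, and with probability tending to one they all equal $1/\alpha(W_j)$. We may therefore cut off large values of $|M_j|$, use (10), and apply the first limit. ∎

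It remains to identify $\nu$. Let $\tilde\Pi$ be the normalisation of $\alpha\Pi$.

**Lemma 14.** *If $X\sim\Pi$, then $S\xrightarrow{w}N(-\frac12s^2,s^2)$, and $\mathbb Eg(M(X))\to\bar a\,\nu(g/a)$ for bounded Lipschitz $g$. In particular $\nu(1/a)=1/\bar a$. The sequences $\Pi$ and $\tilde\Pi$ are mutually contiguous.*

*Proof.* VK (Section 3) prove that the first assertion holds for any stationary product Metropolis–Hastings algorithm under two conditions: $n\mathbb E\rho^2\to s^2$, and $\mathbb E[\rho^2;\rho<-\kappa_n]=o(\mathbb E\rho^2)$ for some positive $\kappa_n\to0$.

By the modulus of continuity and the Gaussian tails of $\pi$, we have $\|\pi-G^K\pi\|_1\le n^{-c}$. So (1) and (2) give $\int q\,d\pi\to\bar q$ for each fixed quadratic statistic of finite norm. This proves the first condition. The second follows from $\mathbb E\rho^4\prec n^{-2}$.

Consequently $\Pi(\alpha)\to\bar a$. Markov's inequality gives $\Pi(\alpha<\varepsilon)\le2\,\mathbb P(S\le\log2\varepsilon)$. These two facts prove contiguity in both directions.

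Now draw $x^{(n)}$ from $\tilde\Pi$. It lies in $[-\log n,\log n]^n$ with probability tending to one, and the start (P) makes $W$ stationary. By Lemma 9 and Proposition 13, $\tilde\Pi(\mathcal G)\to1$ and the law of $M$ under $\tilde\Pi$ converges to $\nu$. For compactly supported $g$, the claim follows from (10) and $d\Pi=\Pi(\alpha)\alpha^{-1}d\tilde\Pi$. By contiguity, $\Pi(\mathcal G)\to1$ and $M$ is tight under $\Pi$, which justifies restricting to $\mathcal G$ and removes the condition on the support. ∎

*Proof of Theorem 1.* Let $f$ be bounded and Lipschitz, and put $g(M)=\mathbb Ef(M+\sqrt vZ)$. Uniformly on $\mathcal G$ we have $\mathbb E_xf(S)=g(M(x))+o(1)$. So Lemma 14 gives
$$\bar a\,\nu(g/a)=\mathbb Ef\big(N(-\tfrac12s^2,s^2)\big)=:\bar f.$$

Let $0\le k_0\le k$ and $k^{1/3}\le w\le k$. Let $\vartheta$ be the first $j$ with $T_0+\dots+T_{j-1}\ge k_0$. By Proposition 13 the overshoot is $o(w)$, and the next $\lfloor\bar aw\rfloor$ moves take $w(1+o(1))$ steps, in probability. Hence
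$$\frac1w\sum_{t=k_0}^{k_0+w-1}g(M(X_t))\to\bar f\quad\text{in probability}.\tag{12}$$
Take $k_0=0$ and $w=k$. The law of large numbers for bounded martingale differences then gives both assertions of part 2.

For part 1, put $j_1=\lceil k^{3/4}\rceil$ and $T=\sum_{0\le j<j_1}T_j$. By Proposition 13 and (10), with probability tending to one we have $T\le k$ and $\sum_{j<j_1}(1-\alpha(W_j))\ge cj_1$. For sums of independent integer variables, Mattner and Roos (2007) give
$$d_{TV}(T,T+1)\le C\Big(\sum_j\big(1-d_{TV}(T_j,T_j+1)\big)\Big)^{-1/2}.$$
Apply this conditionally on $W$ and on $(T_j)_{j\ge j_1}$, noting that $d_{TV}(T_j,T_j+1)=\alpha(W_j)$. Under this conditioning, and on $\{T\le k\}$, the state $X_{k+t}$ is a fixed function of $k+t-T$. Therefore
$$d_{TV}(X_k,X_{k+t})\le Ck^{1/3-3/8}+o(1)\qquad(0\le t\le k^{1/3}).$$
Now (12), with $k_0=k$ and $w=\lceil k^{1/3}\rceil$, gives $\mathbb Eg(M(X_k))\to\bar f$. This proves part 1. ∎

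## 6 Diffusion limits

**Proposition 15.** *Suppose that $W_0$ is exchangeable, lies in $[-2\log n,2\log n]^n$ with probability tending to one, and satisfies $W_{0,1}\xrightarrow{w}U_0$. Then $(W_{\lfloor t/\sigma^2\rfloor,1})_{t\ge0}\xrightarrow{w}U$.*

For MALA, (6) shows that the rescaled conditional drift and variance converge locally uniformly to $V'/2$ and $1$, and that the jumps are negligible. The limiting martingale problem is well posed, so the proposition follows from the standard diffusion approximation theorem (Ethier and Kurtz, 1986, Theorem 7.4.1).

For RWM we need two lemmas. We may condition on $W_0$ lying in the box, and we work up to a horizon $N=O(\sigma^{-2})$.

Call $F$ a *test function* if $F'=g/\pi$ with $g\in C_c^1(\mathbb R)$, and let $\Theta'=g$. Put $\alpha_i(x)=\mathbb E_xh(S-\rho_i)$ and
$$D_i(x)=\frac{\alpha_i(x)}{\alpha(x)}\cdot\frac{\mathbb E_x[\Theta(Y_i)-\Theta(x_i);\,|Y_i-x_i|\le1]}{\sigma^2\pi(x_i)}.$$
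This vanishes unless $x_i$ lies in a fixed compact set. The ratio $\alpha/\alpha_i$ lies between $\mathbb E_xe^{-|\rho_i|}$ and $\mathbb E_xe^{|\rho_i|}$. So, uniformly in $x$ and $i$,
$$D_i(x)=\frac{g'(x_i)}{2\pi(x_i)}+o(1).\tag{13}$$

**Lemma 16.** *There is $c_1>0$, not depending on $F$, such that for $0\le j_0<j_1\le N$ and $\mathcal F_{j_0}$-measurable weights $|\omega_i|\le1$,*
$$\Big|\mathbb E\,\frac1n\sum_i\omega_i\Big(F(W_{j_1,i})-F(W_{j_0,i})-\sigma^2\sum_{j_0\le j<j_1}D_i(W_j)\Big)\Big|\le n^{-c_1}.$$

*Proof.* By Lemma 6 we may set $\omega=0$ when $W_{j_0}\notin\mathcal D$. Define the corrector
$$R(x,y)=\sum_i\omega_i\Big[F(y_i)-F(x_i)-\frac{h(S-\rho_i)}{h(S)\,\pi(x_i)}\big(\Theta(y_i)-\Theta(x_i)\big)\mathbf 1_{|y_i-x_i|\le1}\Big].$$
Since $h(-u)=e^{-u}h(u)$ and $e^{\rho_i}=\pi(y_i)/\pi(x_i)$, the fraction is symmetric in $(x,y)$. Thus $R(y,x)=-R(x,y)$. Also $|R|\le Cn$.

Put $R_j=R(W_j,W_{j+1})$. Under the proposal, $S-\rho_i$ is independent of $Y_i$. So the expectation in the lemma equals $n^{-1}\sum_{j_0\le j<j_1}\mathbb ER_j$.

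*Step 1: size of the corrector.* Let $x=W_j$. All the $Z_i$ are $O_\prec(1)$, so w.o.p. only coordinates in a fixed compact set contribute. For these, $\rho_i=\sigma^H\delta_{Z_i}(x_i)+O_\prec(\sigma)$, and
$$
\begin{aligned}
F(y_i)-F(x_i)-\frac{\Theta(y_i)-\Theta(x_i)}{\pi(x_i)}&=\int_{x_i}^{y_i}\Big(1-\frac{\pi(u)}{\pi(x_i)}\Big)F'(u)\,du\\
&=-\sigma^{1+H}F'(x_i)\int_0^{Z_i}\delta_u(x_i)\,du+O_\prec(\sigma^{1+2H}+\sigma^2).
\end{aligned}
$$
Also $1-h(S-\rho_i)/h(S)=O(|\rho_i|)$. Hence $R_j\prec n\sigma^{1+H}\asymp\sqrt n\,\sigma$ for every $j$.

We improve this for $j\ge j_0+K$, when $x\in\mathcal G$ w.o.p. By the Berry–Esseen theorem and Lemma 5, the event $|S|\le n^{-1/3}$ has probability at most $n^{-c}$. Off this event, $1-h(S-\rho_i)/h(S)=\mathbf 1_{S<0}\,\rho_i+O(\rho_i^2)$, so
$$R_j=\sigma^{1+H}\sum_i\omega_iF'(x_i)\Big[\mathbf 1_{S<0}\,Z_i\delta_{Z_i}(x_i)-\int_0^{Z_i}\delta_u(x_i)\,du\Big]+O_\prec(\sigma+n\sigma^2).$$
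Take the common indicator outside, leaving two sums. By (4) and Lemma 5, each is within $O_\prec(\sqrt n)$ of its mean under the proposal. That mean is $\sum_i\omega_i(F'\psi)(x_i)$ for a linear statistic $\psi$. By (1) and (2),
$$G^K(F'\psi)=F'\,G^K\psi+O_\prec\big((\sigma\sqrt K)^H\big)=O(n^{-c}).$$
So Lemma 7 shows that the mean is $O(n^{1-c})$ w.o.p. Altogether,
$$\mathbb ER_j^2\le n^{1-c}\sigma^2\qquad(j\ge j_0+K).\tag{14}$$

*Step 2: entropy production.* Condition on $\mathcal F_{j_0}$. For $j>j_0$ let $f_j$ be the density of $W_j$ with respect to $\alpha\Pi$, and put $\mathcal H_j=\int f_j\log f_j\,\alpha\,d\Pi$. Since $\alpha\Pi$ has mass at most one, (5) gives $0\le\mathcal H_j\prec n$.

The measure $\mathfrak m(dx,dy)=\Pi(dx)Q^{\otimes n}(x,dy)h(S)$ is symmetric, and $(W_j,W_{j+1})$ has law $f_j(x)\mathfrak m$. The relative entropy of $f_j(x)\mathfrak m$ with respect to $f_{j+1}(y)\mathfrak m$ is $\mathcal H_j-\mathcal H_{j+1}$. It dominates $\int(\sqrt{f_j(x)}-\sqrt{f_{j+1}(y)})^2d\mathfrak m$. By antisymmetry and Cauchy–Schwarz,
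$$|\mathbb ER_j+\mathbb ER_{j+1}|=\Big|\int R\,\big(f_j(x)-f_{j+1}(y)\big)\,d\mathfrak m\Big|\le(\mathcal H_j-\mathcal H_{j+1})^{1/2}\big(2\mathbb ER_j^2+2\mathbb ER_{j+1}^2\big)^{1/2}.$$

Sum over $j\ge j_0+K$, average over the conditioning, and use Cauchy–Schwarz and (14). The total is
$$O_\prec\big(\sqrt n\,\sqrt{Nn^{1-c}\sigma^2}\big)=O_\prec(n^{1-c/2}).$$
The first $K$ terms and the boundary terms contribute $O_\prec(K\sqrt n\,\sigma)=o(\sqrt n)$. ∎

Fix $0<\varepsilon<c_1\wedge1$ and put $w=\lfloor n^{-\varepsilon}\sigma^{-2}\rfloor$.

**Lemma 17.** *We have $\max\{|W_{j',1}-W_{j,1}|:\ j,j'\le N,\ |j'-j|\le w\}\to0$ in probability.*

*Proof.* For $x\in\mathcal D$ and $u\in\mathbb R^n$, Lemma 5 and the Gaussian tail bound show that $u\cdot(Y-x)$ has sub-Gaussian norm $O_\prec(\sigma|u|)$ under an accepted move. In particular the first move is negligible, and each coordinate of the mean displacement $d(x)$ is $O_\prec(\sigma)$. By (5), the law of $(W_j)_{j\ge1}$ has density at most $\exp(n^{1+o(1)})$ relative to the stationary chain.

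Write $\Delta_t=W_{t+1}-W_t$. Then
$$2(W_{j'}-W_j)=\sum_{t=j}^{j'-1}\big(\Delta_t-d(W_t)\big)-\sum_{t=j}^{j'-1}\big(-\Delta_t-d(W_{t+1})\big)+d(W_j)-d(W_{j'}).$$
In stationarity the first sum consists of forward martingale differences and the second of backward ones. We set each difference to zero if its starting state, in its own direction of time, lies outside $\mathcal D$.

Fix $\lambda\in(0,1)$. Choose $\lceil\lambda n\rceil$ coordinates, and for each a sign and a time interval of length at most $w$. Sum the corresponding signed displacements. The two resulting martingales have sub-Gaussian variance parameter $O_\prec(nw\sigma^2)=O_\prec(n^{1-\varepsilon})$, and the boundary terms total $O_\prec(n\sigma)$. So the stationary probability of staying in $\mathcal D$ and having a sum above $\lambda^2n$ is at most $\exp(-n^{1+\varepsilon-o(1)})$.

This outweighs both the density and the $\exp(Cn\log n)$ possible choices. Hence w.o.p. fewer than $\lambda n$ coordinates oscillate by more than $\lambda$. Exchangeability finishes the proof. ∎

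*Proof of Proposition 15 for RWM.* Apply Lemma 16 on each block $[bw,(b+1)w]$, taking $\omega_i$ to be the sign of the conditional expectation of the $i$th bracket. There are $O(n^\varepsilon)$ blocks. By exchangeability, the process
$$F(W_{bw,1})-\sigma^2\sum_{j<bw}D_1(W_j),\qquad b=0,1,\dots,$$
is a martingale plus a process of expected total variation $O(n^{\varepsilon-c_1})$.

The test functions form an algebra that contains the constants and separates the points of $[-\infty,\infty]$. Since $D_1$ is bounded, the decompositions for $F$ and $F^2$ give Aldous' tightness criterion for $F$ of the sampled coordinate. Together with Lemma 17, this makes the rescaled coordinate tight as a process in $[-\infty,\infty]$, with continuous limit points.

By (13), every limit point makes $F(U_t)-\int_0^t\frac{g'}{2\pi}(U_u)\,du$ a martingale. Take $g=1$, and then $g=2p$, on a large interval. Up to the exit time from that interval, $p(U)$ is a local martingale with quadratic variation $\int\pi(U_u)^{-2}du$. Uniqueness and non-explosion identify the limit. ∎

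*Proof of Theorem 2.* By Theorem 1, $\sigma^2$ times the number of acceptances in the first $\lfloor n^{1/\beta}t\rfloor$ steps converges in probability to $\ell^2\bar at$. By monotonicity the convergence is locally uniform in $t$. Compose this time change with Proposition 15. For (P), apply the proposition from $x^{(n)}$ and use $J\sigma^2\to0$. ∎

**Remark 18.** As in Lemma 14, the start $X_0\sim\tilde\Pi$ is of type (P). By contiguity, part 2 of Theorem 1 also holds for $X_0\sim\Pi$, and hence so does Theorem 2. For this start, part 1 is the first assertion of Lemma 14.

## 7 Counterexamples

*Proof of Theorem 3, part 1.* By (2), $G^K[(m^0)^2](0)\ge c/n$ and $|G^Km^0(0)|\le n^{-1/2-c}$. Also $m^0\prec n^{-1/2}$ on $[-1,1]$, and the rest of the line contributes negligibly to these averages. So the negative part of $m^0$ has average at least $n^{-1/2-o(1)}$.

Since $|m-m^0|\le n^{-1/2-c}$ on $[-1,1]$, there is a point $x_*$ of that interval with $m(x_*)\le-n^{-1/2-o(1)}$. At $x=(x_*,\dots,x_*)$, inequality (4) gives
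$$\alpha(x)\le\mathbb E_xe^S\le\exp\big(nm(x_*)+n^{o(1)}\big).\qquad∎$$

*Proof of Theorem 3, part 2.* The mechanism is the one found for Gaussian targets by Christensen, Roberts and Rosenthal (2005), and studied for smooth targets by Jourdain, Lelièvre and Miasojedow (2014). Here $V''$ is bounded and continuous, $V''\to-1$ at infinity, and $V'(x)=-x+O(1)$.

By (3), $\sigma^{-2}\rho(x,x+\sigma z)$ tends to zero pointwise and is bounded by a polynomial in $(x,z)$. Let $m_b(x)$ be the mean of $\rho$ when the proposal drift $A(x)$ is replaced by $b$, as in (17) below. Expand $m_b(x)$ to first order about $b=0$, evaluate at $b=A(x)$, and integrate against a Normal density $f$. The remainder is $o(\sigma^4)$ by dominated convergence. Formula (17), formula (20) with $l=0$, and integration by parts give
$$\int fm=\frac{\sigma^4}8\big(\mathcal T(f)+o(1)\big),\qquad\mathcal T(f)=\int V''\big(-f''+2f'V'+fV''-f(V')^2\big).$$

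Suppose that $\mathcal T\ge0$ on all Normal densities. By mixing and letting the variance tend to zero, $\mathcal T(f)\ge0$ for every non-negative $f\in C^2$ with $f,f',f''$ rapidly decreasing. Direct substitution gives $\mathcal T(\pi)=0$. A smooth non-negative bump $f_0$ placed far enough from the origin has $\mathcal T(f_0)>0$. Then $f=\pi-\epsilon f_0$ gives a contradiction for small $\epsilon$.

So some Normal density $f$ has $\mathcal T(f)<0$. Starting from $f^{\otimes n}$, we have $\mathbb ES\le-cn\sigma^4$ and $\mathbb E|S-\mathbb ES|^p\le C_p(n\sigma^4)^{p/2}$ for all $p\ge2$. Since $n\sigma^4=\ell^4n^{H/(2+H)}$, the mean $\mathbb E\alpha(X_0)$ decays faster than any power of $n$. The probability of moving within $k$ steps is at most $k\,\mathbb E\alpha(X_0)$. ∎

## 8 Discussion

### 8.1 Tuning

The speed $\ell^2\bar a$ is largest when $u=s/2$ solves $2\Phi(-u)=\beta u\Phi'(u)$. This is the equation obtained by VK. Theorems 1 and 2 show that the resulting acceptance rate maximises the diffusion speed over $\ell$ during the transient phase as well. They also show that the acceptance rate can be estimated consistently before the coordinates have moved appreciably. For MALA with $1<\beta<2$ the optimal rate increases from $0.234$ to $0.452$, confirming the interpolation that VK suggested.

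### 8.2 Open questions

(a) For MALA we do not treat the critical smoothness $\beta=2$.

(b) The results concern acceptance probabilities and single coordinates. They do not determine the total variation mixing time of the full vector.

(c) The burn-in $J$ was chosen for convenience. We do not know the least number of accepted moves that suffices from every point of the box.

## Appendix: Auxiliary calculus results

We prove Proposition 8. In defining $u_l$, we extend $B$ (for RWM) or $A$ (for MALA) by its boundary values outside $[-2R_n,2R_n]$. For $|x|\le R_n$ this leaves $Q(x,\cdot)$ unchanged. It changes $m(x)$ by less than any power of $n$, and it does not affect the relations $\approx$.

After this truncation, the bound (1) holds for all real $x$ with $B$ replaced by $F$. Here $F=B$ for RWM, while for MALA $F=A$ or $F=(A-b)^2$, with $|b|\le\sup|A|\prec1$. Differentiating the Gaussian kernel gives
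$$\partial^pG^tF\prec(\sigma\sqrt t)^{H-p}\qquad(p\ge1,\ 1\le t\le C\sigma^{-2}).\tag{15}$$
Write $r=\sigma\sqrt{1+l}$. Then $r\le1$ for $l\le J$, and $r^{-1}\prec1$ at $l=J$.

### A.1 Random walk Metropolis

Put $u_l=G^l(G-1)B$. Then $e_l=0$ and $m=m^0-\sigma^2/2$. By (1), $u_0\prec\sigma^H$. For $l\ge1$,
$$u_l=\frac{\sigma^2}2\int_l^{l+1}\partial^2G^tB\,dt,\qquad\text{so}\qquad\partial^pu_l\prec\sigma^2r^{H-2-p}.\tag{16}$$
This proves (a), (b), (c) and the second bound in (d).

Next, $\mathbb Eu_l(X)=u_{l+\tau^2/\sigma^2}(x)\prec\sigma^2$. This gives the first bound in (d), and $n\mathbb Eu_l(X)\approx0$. Finally $n(u^0_l)^2$ is a quadratic statistic and $\tau^2\ge K\sigma^2$. So by (2), $n\mathbb Eu_l(X)^2$ is $\approx$ the mean of that statistic. This last argument also applies to MALA.

### A.2 Metropolis adjusted Langevin algorithm

We freeze the drift, as in the classical parametrix method. Let
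$$P_b^tf(x)=\mathbb Ef(x+\sigma\sqrt tZ+t\sigma^2b/2),\qquad\Lambda_b=\tfrac{\sigma^2}2(\partial^2+b\,\partial).$$
Gaussian integration by parts in (3) gives
$$m_b(x):=\mathbb E\rho(x,x+\sigma Z+\sigma^2b/2)=(P_b-1-\Lambda_bP_b)V(x)-\frac{\sigma^2}8(P_b-1)(A-b)^2(x).\tag{17}$$
Define
$$\Psi_l(x;b)=P_b^lm_b(x),\qquad A_l=G^lA,\qquad u_l(x)=\Psi_l(x;A_l(x)).$$
Then $u_0=m$, up to the truncation. For $l\ge1$,
$$\Psi_l=-\int_0^1t\,\Lambda_b^2P_b^{l+t}V\,dt-\frac{\sigma^2}8\int_0^1\Lambda_bP_b^{l+t}(A-b)^2\,dt.$$
By (15) the two terms are $O_\prec(\sigma^4r^{H-3})$ and $O_\prec(\sigma^4r^{H-2})$. An $x$-derivative costs a factor $r^{-1}$. A $b$-derivative gains a factor $r$ when it falls on $P_b^{l+t}$ or on $\Lambda_b$. One falling on $(A-b)^2$ uses the spare factor $r$ of the second term, and two falling there give zero. Hence
$$\partial_x^p\partial_b^q\Psi_l\prec\sigma^4r^{H-3-p+q}\qquad(p+q\le2).\tag{18}$$
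For $l=0$ this holds with $p=0$, by differentiating the Normal density in the definition of $m_b$. We also have
$$A(x)-A_{l+1}(x)\prec r^H,\qquad A_l(x+\sigma z)-A_{l+1}(x)\prec\sigma r^{H-1}(1+|z|).$$
It follows that $u_l\prec\sigma^4r^{H-3}$ and $u_l(x+\sigma z)-u_l(x)\prec\sigma^5r^{H-4}(1+|z|)$. These give (a), the first bound in (b), and the second bound in (d).

*The error $e_l$.* Put $b=A_{l+1}(x)$ and let $Y\sim Q(x,\cdot)$. Then, exactly,
$$e_l(x)=\Big[\Psi_{l+1}\big(x+\tfrac{\sigma^2}2(A(x)-b);b\big)-\Psi_{l+1}(x;b)\Big]+\mathbb E\big[\Psi_l(Y;A_l(Y))-\Psi_l(Y;b)\big].$$
Expand both brackets to first order using (18). Then replace $Y$ by $x+\sigma Z$, which shifts the mean of a standard Normal variable by $O_\prec(\sigma)$. This yields
$$e_l(x)=\frac{\sigma^2}2(A(x)-b)\,\partial_x\Psi_{l+1}(x;b)+\mathbb E\big[(A_l(x+\sigma Z)-b)\,\partial_b\Psi_l(x+\sigma Z;b)\big]+O_\prec(\sigma^6r^{2H-3}).\tag{19}$$
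The first factor inside the expectation has mean zero, so we may subtract $\partial_b\Psi_l(x;b)$ from the second. Both main terms are then $O_\prec(\sigma^6r^{2H-4})=O_\prec(n^{-1}(1+l)^{H-2})$. This completes (b).

*Principal parts.* The functions $\Psi_l$, $\partial_b\Psi_l$ and $\partial_x\Psi_{l+1}$ are integrals of $\rho$ against Normal densities with polynomial weights. Replacing $\rho$ by $\rho^0$ gives an error smaller by a factor $O_\prec(\sigma)$ than the bound on the integrand. Replacing the parameter $b$ by zero shifts the standardised Normal variables by $O_\prec(r)$. Dropping the linear part $-x$ of $A$ from the increments in (19) gives a relative error $O_\prec(\sigma^{1-H})$.

After multiplication by $\sqrt n$ or $n$, all these errors are allowed by $\approx$. The replacements turn $u_l$ into $u^0_l$. They turn the main terms of (19) into $\sigma^{2\beta}=\ell^{2\beta}/n$ times a quadratic statistic whose norm is polynomial in $l$. This proves (c).

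*The Gaussian start.* Let $f$ be the density of $X$. By (18),
$$u_l=\Psi_l(\cdot;0)+A_l\,\partial_b\Psi_l(\cdot;0)+O_\prec(\sigma^4r^{H-1}),\qquad\int f\,\Psi_l(\cdot;0)=\Psi_{l+\tau^2/\sigma^2}(x;0)\prec\sigma^4.$$
Differentiating $P_b^lm_b$ at $b=0$ gives
$$
\begin{aligned}
\partial_b\Psi_l(\cdot;0)&=\Xi_lA-\frac{\sigma^4}{16}\,\partial G^l\big(l(G-1)+G\big)A^2,\\
\Xi_l&=\frac{\sigma^2}2G^l\Big(l(G-1-\Lambda_0G)-\Lambda_0G+\frac{G-1}2\Big).
\end{aligned}\tag{20}
$$
The term involving $A^2$ is $O_\prec(\sigma^4r^{H-1})$. The operator $\Xi_l$ is convolution with an even signed measure of total mass zero. Using $G-1-\Lambda_0G=-\int_0^1t\Lambda_0^2G^t\,dt$ for $l\ge1$, we find $\int(1+|y|/r)^p|\Xi_l|(dy)\le C_p\sigma^4r^{-2}$ for all $l$. Evenness and zero mass give
$$\int fA_l\,\Xi_lA=-\frac12\iint\big((fA_l)(u+y)-(fA_l)(u)\big)\big(A(u+y)-A(u)\big)\,\Xi_l(dy)\,du\prec\sigma^4r^{2H-2}.$$
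The last quantity is of order $n^{-1}(1+l)^{H-1}$, which proves the first bound in (d).

In this double integral, drop the increment of $f$ and the linear part of $A$. After multiplication by $n$ the errors are allowed by $\approx$, and what remains is the $f$-average of a quadratic statistic whose norm is polynomial in $l$. By (2), this average is $\approx$ the mean of the statistic. This completes the proof of Proposition 8. ∎
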